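# DEA Estimators of Directional Distances with Many Inputs and Outputs: A Dimension-Free Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simar, Vanhems and Wilson (2012) give the limiting distribution of the data envelopment analysis (DEA) estimator of a directional distance when the number $r$ of inputs plus outputs is fixed. We prove a version of their theorem that holds uniformly in $r$. We assume that the production set is convex, that its frontier has a continuous, positive definite Hessian near the projected point, and that the density satisfies a regularity condition there. After the deterministic scale is adjusted by a factor tending to one, the Kolmogorov distance to the limit has a bound whose constants do not depend on $r$. For a given modulus of continuity, the bound vanishes exactly when the estimator is consistent on the scale of the neighborhood in which the assumptions hold. If $r$ also tends to infinity, the estimator is asymptotically normal, with fluctuations $4r^{-3/2}$ times its bias. An example shows that the adjustment of scale cannot be omitted.

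**Keywords:** Data envelopment analysis, directional distances, high dimension, random polytopes, random linear programs.

***JEL* Classification:** C13, C14

## 1 Introduction

DEA estimates a production set by the smallest convex, freely disposable set containing the observations. Simar, Vanhems and Wilson (2012), hereafter SVW, study the resulting estimator of the directional distance of Chambers et al. (1998). Their Theorem 4.1 states that, with $p$ inputs, $q$ outputs and $n$ observations, the error multiplied by $n^{2/(p+q+1)}$ has a non-degenerate limit. The dimension $r=p+q$ is held fixed, although dimension is the main obstacle to the use of DEA.

The usual argument replaces the frontier by a paraboloid and the density by a constant, and it breaks down when $r$ is large. The random part of the error is then only a fraction of order $r^{-3/2}$ of the whole, and the replacement can move the error by far more than this.

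We show that this displacement is almost deterministic. Consequently, for twice continuously differentiable frontiers of positive curvature and suitably regular densities, the limit theorem holds uniformly in $r$ once the scale is adjusted (Theorem 4.1). The limit becomes normal as $r$ grows (Theorem 4.2). Neither symmetry of the production set nor a third derivative is needed. If the assumptions hold with a fixed modulus of continuity on a neighborhood of probability at least $e^{-O(r)}$, the only condition on the sample size is $(\log n)/r\to\infty$.

Section 2 gives definitions and reviews earlier work, and Section 3 describes the model. Section 4 contains the main results. Section 5 draws consequences for inference, Section 6 gives an example, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Directional Distances and Earlier Results

Let $\Psi\subset\mathbb R^r$ be the production set and $\mathcal K=\mathbb R_+^p\times\mathbb R_-^q$ the cone of free disposal. Fix $w_0\in\Psi$ and a direction $d_0=(-d_x,d_y)\neq0$ with $d_x,d_y\ge0$. Given observations $W_1,\dots,W_n$, put $\widehat\Psi=\operatorname{conv}\{W_1,\dots,W_n\}+\mathcal K$. The directional distance, its variable-returns-to-scale estimator and the error are
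$$\delta=\sup\{s: w_0+sd_0\in\Psi\},\qquad \widehat\delta_n=\sup\{s: w_0+sd_0\in\widehat\Psi\},\qquad D_n=\delta-\widehat\delta_n\in[0,\infty].$$

For fixed $r$, Kneip et al. (1998) found the rate of convergence of radial DEA estimators. Limiting distributions are due to Gijbels et al. (1999) for $r=2$, and to Jeong and Park (2006) and Kneip et al. (2008) in general. SVW carry these results over to directional distances. Kneip et al. (2015) and Simar et al. (2024) prove central limit theorems for averages over production units. Calka et al. (2013) obtain a local functional limit for convex hulls in a ball. All of these results keep the dimension fixed.

The closest results in growing dimension concern symmetric models. Bonnet and O'Reilly (2022) study facet heights for points on a sphere. Calka and Dadoun (2024) find limit laws for the support function of a Poisson polytope in a ball, with partial results for its radial function. Gusakova et al. (2020, 2021) describe the cells of the limiting paraboloid model and prove a central limit theorem for their log-volume.

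## 3 Estimation of Directional Distances

### 3.1 The Model

Throughout, $k=r-1\geq1$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\kappa_k$ is the volume of the unit ball of $\mathbb R^k$. The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, are **absolute**. They may change from line to line.

**Assumption 3.1.** *$\Psi$ is closed and convex, $\Psi+\mathcal K\subset\Psi$, and $\delta<\infty$.*

**Assumption 3.2.** *The $W_i$ are independent and identically distributed in $\Psi$, and have a density.*

Like SVW, we use coordinates with one axis along $d_0$. For $\sigma>0$ and an $r\times k$ matrix $B$ with $(B,d_0)$ invertible, write
$$w=w_0+\delta d_0+Bz-\sigma u\,d_0,\qquad (z,u)\in\mathbb R^k\times\mathbb R .$$
Then $\Psi$ is the epigraph of a convex function $\phi$. Let $f$ be the density in these coordinates. The next two assumptions are to hold for some $\sigma$ and $B$, and some continuous, concave, non-decreasing function $\psi$ with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$.

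**Assumption 3.3.** *On $|z|\le1$ the function $\phi$ is twice continuously differentiable, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\|\nabla^2\phi(z)-2I\|\le\psi(|z|)$.*

**Assumption 3.4.** *On $\mathcal W=\{|z|\le1,\ \phi(z)\le u\le1\}$ we have $f=f_0\exp(rh_1+h_2)$ with $f_0>0$. Here $h_1$ is twice continuously differentiable, with $h_1(0)=0$, $|\nabla h_1|\le1$ and $\|\nabla^2h_1\|\le1$. The function $h_2$ is continuous, with $|h_2(z,u)|\le\psi(\sqrt u)$.*

For a single model, these assumptions ask only for a $C^2$ frontier with positive definite Hessian and a continuous, positive density near the projected point. To see this, take $h_1=0$ and $\sigma$ small, normalize the Hessian by the choice of $B$, and let $\psi$ be a concave majorant of the two moduli of continuity. Flat frontiers are excluded. The term $rh_1$ allows the derivatives of the log-density to grow with the dimension.

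Define
$$\alpha_r=\frac{r+1}{2\kappa_k},\qquad \tau_n=\Big(\frac{\alpha_r}{nf_0}\Big)^{2/(r+1)},\qquad \varepsilon_n=\psi(\sqrt{\tau_n}).$$
We have $|z|^2/2\le\phi\le3|z|^2/2$ on the unit ball and $|\log(f/f_0)|\le3r$ on $\mathcal W$. Hence $P(\mathcal W)=f_0\kappa_ke^{O(r)}$, and
$$\tau_n\asymp\{nP(\mathcal W)\}^{-2/(r+1)}.\tag{3.1}$$
For $h\le1/3$, convexity gives $\Psi\cap\{u\le h\}\subset\{|z|^2\le2h\}$. An observation therefore satisfies
$$P(u\le h)\le\min\big\{(Ch)^{(r+1)/2},\ n^{-1}(Ch/\tau_n)^{(r+1)/2}\big\}.\tag{3.2}$$

### 3.2 Rescaling and the Limiting Variable

From now on we replace $(z,u)$ by $(z/\sqrt{\tau_n},u/\tau_n)$, and we often drop the subscript from $\tau_n$ and $\varepsilon_n$. The rescaled error $L_n=D_n/(\sigma\tau_n)$ satisfies $L_n\le t$ if and only if $(0,t)\in\widehat\Psi$.

Write $\phi_n$ for the rescaled frontier. The rescaled sample has intensity $f_n=\alpha_r\exp(rh_{1n}+h_{2n})$. If $1\le M\le1/(4\tau)$, concavity of $\psi$ gives $\sqrt\tau\le\varepsilon$ and
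$$\|\nabla^2\phi_n-2I\|,\ |h_{1n}|,\ |h_{2n}|\le C\sqrt M\,\varepsilon,\qquad |\nabla h_{1n}|,\ \|\nabla^2h_{1n}\|\le\varepsilon.\tag{3.3}$$
The first bound holds for $|z|\le2\sqrt M$, and the others on $\Psi\cap\{u\le M\}$. We shall use two further facts.

**(P)** On $\{u\le M\}$, the sample can be coupled with a Poisson process of intensity $f_n$ so that the two differ with probability at most $(CM\tau)^{(r+1)/2}$. This follows from (3.2), because the total variation distance between the Binomial$(n,\pi)$ and Poisson$(n\pi)$ laws is at most $\pi$ (Barbour and Hall, 1984).

**(S)** Let $A$ be an affine function such that $\Psi\cap\{A\le0\}$ is non-empty and bounded. Then $\min_{\widehat\Psi}A=\min_iA(W_i)$. Indeed, the linear part of $A$ is non-negative on $\mathcal K$, since otherwise $\Psi\cap\{A\le0\}$ would contain a ray.

Now take a Poisson process of constant intensity $\alpha_r$ on $\{u\ge|z|^2\}$. Let $Q_r$ be the least $u$ such that $(0,u)$ lies in its convex hull. This is the standardized form of the known limit in fixed dimension. By scaling, multiplying the intensity by $\theta$ multiplies $Q_r$ in law by $\theta^{-2/(r+1)}$.

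Almost surely $(0,Q_r)$ lies in a single facet, which has $r$ vertices (see Gusakova et al., 2020). Let $\Gamma$ be the intensity mass of the cap cut off by this facet. By the Mecke formula, multiplying the intensity by $\theta$ multiplies the joint density of the vertices by $\theta^re^{-(\theta-1)\Gamma}$. This factor has mean one, so $\Gamma$ has the Gamma$(r)$ law, as in Møller and Zuyev (1996). The cap has vertical height $\Gamma^{2/(r+1)}$ and contains the origin. Therefore
$$Q_r\le\Gamma^{2/(r+1)},\qquad\text{and the cap lies in }\{u\le4\Gamma^{2/(r+1)}\}.\tag{3.4}$$

## 4 Asymptotic Distribution Theory

### 4.1 Main Results

**Theorem 4.1.** *Under Assumptions 3.1–3.4, for all $n$, $p$ and $q$ there is a number $\mu_n>0$ such that*
$$\Big|\frac{\mu_n}{\sigma\tau_n}-1\Big|\le C\varepsilon_n^{\,c}\qquad\text{and}\qquad\sup_t\big|P(\delta-\widehat\delta_n\le\mu_nt)-P(Q_r\le t)\big|\le C\varepsilon_n^{\,c}.$$

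**Theorem 4.2.** *Under Assumptions 3.1–3.4, let $\eta=\sqrt{\varepsilon_n}+r^{-1/8}$. There is a number $\mu_n^*>0$ with $|\mu_n^*/(\sigma\tau_n)-1|\le C\eta$ such that*
$$\sup_y\left|P\left\{\frac{r^{3/2}}4\Big(\frac{\delta-\widehat\delta_n}{\mu_n^*}-1\Big)\le y\right\}-\Phi(y)\right|\le C\eta^{1/6},$$
*where $\Phi$ is the standard normal distribution function.*

For a fixed model, $\sigma\tau_n$ is a constant multiple of $n^{-2/(p+q+1)}$. Theorem 4.1 then gives the theorem of SVW for frontiers of positive curvature, and (3.4) shows that the limit has finite moments.

Now let the dimension and the model vary with $n$, keeping $\psi$ fixed. The bound in Theorem 4.1 vanishes if and only if $\tau_n\to0$, and this is equivalent to $D_n/\sigma\to0$ in probability. One implication follows from the theorem and (3.4). For the other, $D_n\le\sigma h$ requires an observation with unscaled coordinate $u\le h$. By (3.2), this has probability at most $(Ch/\tau_n)^{(r+1)/2}$ for $h\le1/3$. The theorem therefore covers the whole range in which the estimator is consistent on the scale $\sigma$.

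By (3.1), this range is $(\log n)/r\to\infty$ when $P(\mathcal W)\ge e^{-O(r)}$. If the assumptions hold only on a neighborhood of smaller probability, correspondingly more observations are needed.

### 4.2 Derivation of the Results

The usual comparison with paraboloids suffices when $r$ is small relative to $1/\varepsilon_n$.

**Lemma 4.1.** *Under Assumptions 3.1–3.4, $\sup_t|P(L_n\le t)-P(Q_r\le t)|\le Cr^2\sqrt{\varepsilon_n}$.*

*Proof.* We may suppose that $r^2\sqrt\varepsilon$ is small. Take $M=1/\varepsilon$ and $\varepsilon'=C\sqrt\varepsilon$. Let $\Pi_\pm$ be Poisson processes of intensity $\alpha_re^{\pm r\varepsilon'}$ on $\{u\ge(1\mp\varepsilon')|z|^2\}$. By (3.3) and (P), we can arrange that on $\{u\le M\}$ the sample contains $\Pi_-$ and is contained in $\Pi_+$, except with probability $C\varepsilon$.

Rescaling $z$ shows that the heights $Q_\pm$ of the two hulls at $z=0$ are distributed as deterministic multiples $1+O(\varepsilon')$ of $Q_r$. By (3.4) and Markov's inequality, both caps lie in $\{u<M\}$ except with probability $C\varepsilon$. On this event the vertices defining $Q_-$ are observations, so $L_n\le Q_-$.

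The part of $\Psi$ on or below the facet hyperplane of $\Pi_+$ is convex, contains the origin and misses $\{u=M\}$. It therefore lies in $\{u<M\}$, and (S) gives $L_n\ge Q_+$.

Finally, thinning a Poisson process with retention probability $\theta$ preserves the $r$ vertices with probability $\theta^r$. Taking $\theta=(1+x)^{-(r+1)/2}$ shows that $Q_r$ and $(1+x)Q_r$ are within Kolmogorov distance $r^2x$ for $x\geq0$. ∎

For large $r$ we compare two random linear programs. Let $\{(v_i,G_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^k$ with intensity $re^v\,dv\otimes N(0,I)$. For measurable maps $T$ and $\gamma$, put $\xi_i=T(G_i)\in\mathbb R^k$ and $\gamma_i=\gamma(v_i,G_i)\in\mathbb R$. With $\omega$ ranging over finitely supported probability vectors, define
$$F=\min\Big\{\sum_i\omega_i\gamma_i:\sum_i\omega_i\xi_i=0\Big\}=\max_{a\in\mathbb R^k}\,\min_i\,(\gamma_i-a\cdot\xi_i).\tag{4.1}$$
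Let $F^*$ be the value of the Gaussian program, in which $\xi_i=G_i$ and $\gamma_i=v_i$.

**Proposition 4.1.** *There is an absolute $\eta_0>0$ with the following property. Let $r^{-1/8}\le\eta\le\eta_0$, and suppose that*

*(i) $E\exp\{(b\cdot(T(G)-G))^2/\eta^2\}\le2$ for every unit vector $b$, where $G\sim N(0,I)$;*

*(ii) for every $G$, the function $\gamma(\cdot,G)$ is Lipschitz, with $|\partial_v\gamma-1|\le\eta$ almost everywhere and $|\gamma(0,G)|\le\eta$.*

*Then both optima in (4.1) are almost surely attained. With probability at least $1-Cr^{-2}$, we have $|F+1|\le C\eta$ and every optimal $a$ satisfies $|a|\le C$. Moreover,*
$$\operatorname{Var}(F-F^*)\le C\sqrt\eta/r,\tag{4.2}$$
*and, with $m=-1+E(F-F^*)$,*
$$\sup_y|P(F-m\le2y/\sqrt r)-\Phi(y)|\le C\eta^{1/6}.\tag{4.3}$$

The difference $F-F^*$ can be of order $\eta$, but by (4.2) its fluctuations are small compared with $r^{-1/2}$. Appendix A proves this by showing that the two programs have nearly the same optimal weights, and that the variance is controlled by these weights alone. Appendix B reduces the DEA problem to (4.1) and proves Theorem 4.2.

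Two ideas come from other settings. Locating near-minimizers by Gordon's inequality follows Thrampoulidis et al. (2015) and Miolane and Montanari (2021). Transferring a central limit theorem by bounding the variance of a difference is familiar from random matrix theory (e.g., Shcherbina, 2011).

*Proof of Theorem 4.1.* We may suppose that $\varepsilon$ is small. If $r\le\varepsilon^{-1/8}$, use Lemma 4.1 with $\mu_n=\sigma\tau_n$.

Otherwise, apply Lemma 4.1 and Theorem 4.2 to the same model with a sample size $n'$ so large that $\varepsilon_{n'}\le r^{-6}$. This gives a number $q_r=1+O(r^{-1/8})$ with
$$\sup_y\big|P\{\tfrac14r^{3/2}(Q_r/q_r-1)\le y\}-\Phi(y)\big|\le Cr^{-1/48}.\tag{4.4}$$
At the original sample size, $\eta\le2\varepsilon^{1/64}$. Theorem 4.2 and (4.4) now give the result with $\mu_n=\mu_n^*/q_r$ and $c=1/384$. ∎

## 5 Bias Correction and Inference

In high dimension, a single subsample estimates the error to first order. Let $n_1=\lceil2^{-(r+1)/2}n\rceil$, compute $\widehat\delta_{n_1}$ from the first $n_1$ observations, and put $\widehat b=\widehat\delta_n-\widehat\delta_{n_1}$.

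**Corollary 5.1.** *Consider a sequence of models satisfying Assumptions 3.1–3.4, with $r\to\infty$ and $\varepsilon_n\to0$. Then*
$$\frac{\delta-(\widehat\delta_n+\widehat b)}{\delta-\widehat\delta_n}\to0\quad\text{in probability}.$$
*If $\widehat\delta_n'$ is computed from an independent sample of size $n$ from the same distribution, then*
$$\frac{r^{3/2}(\widehat\delta_n-\widehat\delta_n')}{4\sqrt2\,\widehat b}\xrightarrow{\ \mathcal L\ }N(0,1).$$

*Proof.* By (3.1), $2^{-(r+1)/2}n\to\infty$. Hence $\tau_{n_1}/\tau_n\to2$ and $\varepsilon_{n_1}\to0$. Theorem 4.2 gives $D_n/(\sigma\tau_n)\to1$ and $D_{n_1}/(\sigma\tau_n)\to2$ in probability, so $\widehat b/(\sigma\tau_n)\to1$. This proves the first claim. The second follows from Theorem 4.2 and Slutsky's lemma, since $\mu_n^*$ cancels in the difference. ∎

The second statement gives a test, without resampling, of the hypothesis that two groups of producers have the same distribution.

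## 6 An Example

We show that $\mu_n$ cannot in general be replaced by $\sigma\tau_n$. Let $\phi(z)=|z|^2+|z|^4/12$ for $|z|\le1$, continued radially with slope $7/3$. Take $d_x,d_y>0$, and let the columns of $B$ be a large multiple of an orthonormal basis of $d_0^\perp$. Then $\mathcal K\subset\{u\ge3|z|\}$ in the unscaled coordinates, so the epigraph of $\phi$ is freely disposable.

Let $f$ be uniform on $\mathcal W$. Assumptions 3.1–3.4 hold for every $r$, with $\psi(v)=\min(v,1)$ and $\tau_n\asymp n^{-2/(r+1)}$.

**Proposition 6.1.** *In this model, if $\tau_n\to0$ and $r^{3/2}\tau_n\to\infty$, the Kolmogorov distance between $D_n/(\sigma\tau_n)$ and $Q_r$ tends to one.*

*Proof.* Put $\beta=\tau/12$. On $\Psi\cap\{u\le100\}$,
$$\phi_n(z)=|z|^2+\beta|z|^4\ge(1+\beta)|z|^2-\beta/4 .$$
Compare the sample with a Poisson process of intensity $\alpha_r$ above the last paraboloid, using (P), (S) and (3.4) as in Lemma 4.1. Since $Q_r\to1$ in probability, this gives a coupling in which, with probability tending to one,
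$$L_n\ge(1+\beta)^{k/(r+1)}Q_r-\beta/4\ge Q_r+\beta/2 .$$
By (4.4), $Q_r-q_r=O_P(r^{-3/2})=o_P(\beta)$. At $q_r+\beta/4$, the two distribution functions therefore tend to zero and one. ∎

In the same regime, Theorem 4.1 shows that the distance between $D_n/\mu_n$ and $Q_r$ tends to zero.

## 7 Conclusions

Under Assumptions 3.1–3.4 with a common modulus of continuity, the limit law of the DEA estimator of a directional distance is valid, up to a deterministic scale, in every dimension for which the estimator is consistent on the scale $\sigma$. When the dimension grows, the law is normal.

The exponents in our bounds have not been optimized. The centering $\mu_n^*$ is identified only up to a factor $1+O(\eta)$, so Theorem 4.2 does not by itself give confidence intervals for $\delta$ of length of order $r^{-3/2}\mu_n^*$.

## A Appendix: Proof of Proposition 4.1

We use the following published results.

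* **Poincaré inequality** (Last and Penrose, 2018, Theorem 18.7). If $Y$ is a square-integrable function of a Poisson process $\Pi$ with intensity $\Lambda$, then $\operatorname{Var}Y\le E\int\{Y(\Pi\cup\{x\})-Y(\Pi)\}^2\Lambda(dx)$.
* **Gordon's inequality** (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3(i)). Let $S\subset\mathbb R^j$ be compact, $g$ continuous on $S$, and $A>0$. Let $G,G_1,\dots,G_j\sim N(0,I_k)$ and $Z_1,\dots,Z_j\sim N(0,1)$ be independent. Then, for every $y$,
$$P\Big\{\min_{\omega\in S}\Big(g(\omega)+A\big|\textstyle\sum\omega_iG_i\big|\Big)<y\Big\}\le2P\Big\{\min_{\omega\in S}\Big(g(\omega)+A\textstyle\sum\omega_iZ_i+A|\omega||G|\Big)\le y\Big\}.$$
* **Net theorem** (Blumer et al., 1989). For each $\pi>0$ there is $C_\pi$ such that $C_\pi r$ independent draws from a law on $\mathbb R^k$ meet every halfspace of probability at least $\pi$, except with probability $e^{-r}$.

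Since $\eta_0$ is small, $r$ is large. By (i), $P(b\cdot T(G)\ge1)\ge0.02$ for every unit vector $b$. By (ii), $|\gamma_i-v_i|\le\eta(1+|v_i|)$.

Almost surely, some finite set of the $\xi_i$ has the origin in the interior of its convex hull. These points bound the value from above, and confine to a bounded set every $a$ whose value is at least $\min_i\gamma_i$. Also, for each $A$, only finitely many $i$ satisfy $\gamma_i\le A(1+|\xi_i|)$. Thus (4.1) reduces to a finite linear program, and both optima are attained. Fix measurable choices $\widehat\omega$ and $\omega^*$ of optimal weights for $F$ and $F^*$.

**Step 1: the Gaussian program.** This is the local model for Gaussian polytopes (Calka and Yukich, 2015). The calculation is the standard one for Delaunay cells, as in Gusakova et al. (2020).

Almost surely there is exactly one set of $r$ points such that the simplex of their $G_i$ contains the origin and no point lies below their hyperplane $v=F^*+a\cdot G$. The region below this hyperplane has mass $\Gamma=r\exp(F^*+|a|^2/2)$.

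Apply the Mecke formula, change variables from the $r$ heights to $(\Gamma,a)$, and put $G_i'=G_i-a$. The joint density is proportional to
$$\Gamma^{r-1}e^{-\Gamma}\,\Delta(G')\,1\{-a\in\operatorname{conv}G'\}\prod_ie^{-|G_i'|^2/2},$$
where $\Delta$ is the volume of the simplex. Hence $-a=\sum\pi_iG_i'$, where $\Gamma$, $\pi$ and $G'$ are independent. Here $\Gamma$ is Gamma$(r)$, $\pi$ is uniform on the probability simplex, and $G'$ has the Gaussian law weighted by $\Delta^2$.

Given $\pi$, transform $(G_i')$ into $(Y_0,\dots,Y_k)$ using an orthonormal basis of $\mathbb R^r$ whose first two vectors are proportional to $\mathbf 1$ and $\pi-\mathbf 1/r$. Then
$$-a=Y_0/\sqrt r+|\pi-\mathbf 1/r|\,Y_1,\qquad\Delta\propto|\det(Y_1,\dots,Y_k)| .$$
So $(Y_0,Y_1)$ has the Gaussian law weighted by $|Y_1|^2/k$. Removing this weight changes probabilities by $O(r^{-1/2})$. By the Cauchy–Schwarz inequality, an event of unweighted probability $O(r^{-4})$ has weighted probability $O(r^{-2})$.

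Without the weight, $|a|^2=|\pi|^2\chi_k^2$ with independent factors. Also $r|\pi|^2=m_2/m_1^2$, where $m_j$ is the $j$th sample moment of $r$ independent standard exponential variables. By moment bounds, $\Gamma/r$, $\chi_k^2/r$, $m_1$ and $m_2/2$ are all within $r^{-3/8}$ of one, except with probability $O(r^{-4})$. On that event,
$$F^*+1=\Big(\frac\Gamma r-1\Big)-\Big(\frac{\chi^2_k}r-1\Big)-\Big(\frac{m_2}2-2m_1+1\Big)+O(r^{-3/4}).$$
The three terms are independent, with variances $1/r$, $2k/r^2$ and $1/r$. The classical Berry–Esseen theorem now gives
$$P(|F^*+1|>\eta)\le Cr^{-2},\qquad\sup_y|P(F^*+1\le2y/\sqrt r)-\Phi(y)|\le Cr^{-1/4}.\tag{A.1}$$

**Step 2: uniform estimates.** Define
$$\ell(\omega)=\sqrt{r/2}\,|\omega|,\qquad N(\omega)=\ell(\omega)+\sum\omega_i(1+|v_i|),$$
$$H(\omega)=\sum\omega_iv_i+\sqrt2\,\Big|\sum\omega_iG_i\Big|+1+4\eta .$$
We claim that, with probability at least $1-Cr^{-2}$, the following hold for all probability vectors $\omega$ and all unit vectors $b$:
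$$\Big|\sum\omega_i(\xi_i-G_i)\Big|\le C\eta N(\omega);\tag{A.2}$$
$$\text{some }i\text{ has }v_i\le C\text{ and }b\cdot\xi_i\ge1;\tag{A.3}$$
$$H(\omega)\ge\sqrt\eta\,|\ell(\omega)-1|;\tag{A.4}$$
$$N(\omega)\le C+CH(\omega)/\sqrt\eta.\tag{A.5}$$

For (A.2), fix $b$ and put $X_i=b\cdot(\xi_i-G_i)/\eta$. Since $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$, condition (i) and the exponential formula for Poisson processes give
$$E\exp\sum_i(X_i-1-|v_i|)_+^2\le\exp\Big(2r\int e^{v-(1+|v|)^2}dv\Big)\le e^{Cr}.$$
Take a $1/2$-net of the unit sphere with at most $5^k$ points. Except with probability $e^{-r}$, the sum in the exponent is at most $Cr$ for every $b$ in the net. The Cauchy–Schwarz inequality then gives $\sum\omega_iX_i\le CN(\omega)$ on the net, and (A.2) follows.

Statement (A.3) follows from the net theorem, because the number of points with $v_i\le C$ is Poisson with mean $re^C$.

For (A.4), let $G$ and the $Z_i$ be as in Gordon's inequality. The points $y_i=v_i+\sqrt2Z_i+1$ form a Poisson process of intensity $re^y\,dy$. Take $s\in\{-\sqrt\eta,\sqrt\eta\}$ and $\beta=2\log(1-s)\ge-2s-2\eta$. The sum $\sum(\beta-y_i)_+^2$ has mean $2r(1-s)^2$, and its cumulants up to order six are $O(r)$. Hence, except with probability $Cr^{-2}$, for both values of $s$,
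$$\Big(\sum(\beta-y_i)_+^2\Big)^{1/2}\le\sqrt{2r}\,(1-s+\eta/4),\qquad|G|\ge\sqrt r\,(1-\eta/4).$$
On this event, $y_i\ge\beta-(\beta-y_i)_+$ and the Cauchy–Schwarz inequality give
$$\sum\omega_iy_i+\sqrt2|\omega||G|\ge\beta+2s\ell-\eta\ell\ge2s(\ell-1)-\eta|\ell-1|-3\eta .$$
With the appropriate sign of $s$, the right side is at least $\sqrt\eta|\ell-1|-3\eta$.

Now condition on the heights. Apply Gordon's inequality to the simplex of weights on the $j$ lowest points, with $A=\sqrt2$, $y=0$ and
$$g(\omega)=\sum\omega_iv_i+1+4\eta-\sqrt\eta\,|\ell(\omega)-1| .$$
Averaging over the heights and letting $j\to\infty$ proves (A.4).

Finally, the same moment bound gives $\sum(-v_i)_+^2\le3r$ except with probability $Cr^{-2}$. Then $\sum\omega_i|v_i|\le\sum\omega_iv_i+C\ell(\omega)$, and (A.5) follows from (A.4).

**Step 3: the optimal weights are close.** Work on the event that (A.2)–(A.5) hold and $|F^*+1|\le\eta$. Since $\sum\widehat\omega_i\xi_i=0$, condition (ii), (A.2) and (A.5) give
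$$H(\widehat\omega)\le F+1+4\eta+C\eta N(\widehat\omega)\le F+1+C\eta+C\sqrt\eta\,H(\widehat\omega).$$
For small $\eta_0$ it follows that
$$0\le H(\widehat\omega)\le2(F+1+C\eta).\tag{A.6}$$
In particular, $F\ge-1-C\eta$. For any optimal $a$, (A.3) gives $F+|a|\le C$, so $|a|\le C$.

Next, $H(\omega^*)=F^*+1+4\eta\le5\eta$, so $N(\omega^*)\le C$. Therefore
$$F\le\sum\omega_i^*(\gamma_i-a\cdot\xi_i)\le F^*+C\eta(1+|a|)N(\omega^*)\le-1+C\eta .$$
This proves the assertions about $F$ and $a$, and (A.6) gives $H(\widehat\omega)\le C\eta$.

Because $H$ is convex, the same bound holds at $\bar\omega=(\widehat\omega+\omega^*)/2$. By (A.4), $\ell=1+O(\sqrt\eta)$ at each of $\widehat\omega$, $\omega^*$ and $\bar\omega$. The parallelogram law yields
$$\frac r8|\widehat\omega-\omega^*|^2=\frac{\ell(\widehat\omega)^2+\ell(\omega^*)^2}2-\ell(\bar\omega)^2\le C\sqrt\eta.\tag{A.7}$$

**Step 4: the variance.** Let $Y$ be $F-F^*$ truncated to an interval $[-A,A]$. Fix the configuration and a mark $G$, and let $g(v)$ be the change in $Y$ caused by adding the point $(v,G)$. The function $g$ is bounded and Lipschitz. It vanishes for large $v$, since both old dual solutions then satisfy the new constraint.

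Integration by parts gives $\int g^2e^v\,dv=-2\int gg'e^v\,dv$. The Cauchy–Schwarz inequality then gives the Hardy inequality
$$\int g^2e^v\,dv\le4\int(g')^2e^v\,dv$$
(compare Bobkov and Ledoux, 1997).

The value of each program is concave in the cost of the added point, and any optimal weight of that point is a supergradient. For almost every $v$, the derivatives of $F$ and $F^*$ are therefore $\widehat\omega\,\partial_v\gamma$ and $\omega^*$, evaluated at the added point. The Poincaré inequality and the Mecke formula give
$$\operatorname{Var}Y\le4E\sum_i(\widehat\omega_i\,\partial_v\gamma_i-\omega_i^*)^2\le8E|\widehat\omega-\omega^*|^2+8\eta^2E|\widehat\omega|^2 .$$
Probability vectors have norm at most one, so the exceptional event contributes $O(r^{-2})$. Step 3 thus bounds the right side by $C\sqrt\eta/r$.

Write the variance as half the mean squared difference of two independent copies, and let $A\to\infty$. Fatou's lemma shows that $F-F^*$ is square integrable and satisfies (4.2).

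By Chebyshev's inequality, $\sqrt r\,|F-F^*-E(F-F^*)|\le\eta^{1/6}$ except with probability $C\eta^{1/6}$. Together with (A.1), this proves (4.3). ∎

## B Appendix: Proof of Theorem 4.2

We may suppose that $\eta$ is smaller than a suitable absolute constant. We use (3.3) and (P) with $M=100$.

**Step 1: a centered cap.** For $|a|\le1/2$ and $1/2\le t\le2$, let $V(a,t)$ be the expected number of observations with $u\le t+a\cdot z$. This cap of $\Psi$ lies in $\{|z|\le2,\ u\le3\}$. Comparison with paraboloids gives
$$V(a,t)^{2/(r+1)}=t+|a|^2/4+O(\varepsilon).$$
By continuity there is $t_0=1+O(\eta)$ with $\min_aV(a,t_0)=r$. A minimizer $a_0$ satisfies $|a_0|\le C\sqrt\varepsilon$. It is therefore interior, and $\nabla_aV(a_0,t_0)=0$.

**Step 2: directions and slopes.** For $|t-t_0|\le8/r$, describe a point with $z\neq0$ by
$$z=\rho\theta,\qquad|\theta|=1,\qquad u=t+\rho(s+a_0\cdot\theta).$$
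For $|s|\le\eta$, let $R=1+O(\eta)$ be the positive root of $\phi_n(R\theta)=t+R(s+a_0\cdot\theta)$. Per unit of surface measure in $\theta$, the expected number of observations with slope at most $s$ is
$$K_t(\theta,s)=\int_0^R\rho^{k-1}\int_{\phi_n(\rho\theta)}^{t+\rho(s+a_0\cdot\theta)}f_n(\rho\theta,u)\,du\,d\rho .$$

Put $\rho=\lambda R$ and $f^*=\alpha_r\exp\{rh_{1n}(R\theta,\phi_n(R\theta))\}$. The length of the inner interval vanishes at $\lambda=1$ and has derivative $-2\lambda+O(\eta)$ in $\lambda$. It therefore equals $(1-\lambda^2)(1+O(\eta))$. On that interval, (3.3) gives
$$f_n=f^*\exp\{O(\eta)(1+r(1-\lambda))\}.$$
Under each of the normalized weights $\lambda^{k-1}$, $\lambda^k$ and $\lambda^{k-1}(1-\lambda^2)$ on $[0,1]$, the variable $r(1-\lambda)$ has exponential tails, uniformly in $r$. Consequently,
$$K_t=\frac{2R^rf^*}{r^2}(1+O(\eta)),\qquad\partial_s\log K_t,\ \partial_t\log K_t=\frac r2(1+O(\eta)).\tag{B.1}$$

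Let $\nu(\theta)$ be the probability density proportional to $R^rf^*$ at $t=t_0$ and $s=0$. Step 1 says that $\int K_{t_0}(\theta,0)\,d\theta=r$ and $\int\theta\,\partial_sK_{t_0}(\theta,0)\,d\theta=0$. Hence
$$K_{t_0}(\theta,0)=r\nu(\theta)(1+O(\eta)),\qquad\int\theta\,j(\theta)\nu(\theta)\,d\theta=0\tag{B.2}$$
for some function $j=1+O(\eta)$.

For $|v|\le r^{2/3}$, define $s_t(\theta,v)$ by $K_t(\theta,s_t)=re^v\nu(\theta)$. By (B.1) and (B.2) there is a unique solution in $[-\eta,\eta]$, and
$$\partial_vs_t=\tfrac2r(1+O(\eta)),\qquad\partial_ts_t=-1+O(\eta),\qquad s_{t_0}(\theta,0)=O(\eta/r).\tag{B.3}$$
Extend $s_t$ continuously to all $v$ with slope $2/r$. In the coordinates $(v,\theta)$, the observations with $|v|\le r^{2/3}$ have exactly the product intensity $re^v\,dv\,\nu(\theta)\,d\theta$.

**Step 3: transport from a Gaussian law.** At $t=t_0$ and $s=0$, put
$$g(\theta)=(R^rf^*/\alpha_r)^{-2/k},\qquad U(x)=\tfrac12|x|^2g(x/|x|).$$
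If $X$ has density proportional to $e^{-U}$, then $\theta=X/|X|$ has density $\nu$. Also, $|X|\sqrt{g(\theta)}$ is independent of $\theta$ and has the $\chi_k$ law.

The root $R$ solves $R^2-1+e(R\theta)=0$, where $e(z)=\phi_n(z)-|z|^2-a_0\cdot z+1-t_0$. The function $e$, its gradient and its Hessian are $O(\eta)$ on $|z|\le2$. Implicit differentiation along any unit-speed great circle shows that $R-1$, $R'$ and $R''$ are $O(\eta)$. By (3.3), so are $g-1$, $g'$ and $g''$.

In the plane of that circle, the Hessian of $U$ in the polar frame has diagonal entries $g$ and $g+g''/2$, and off-diagonal entries $g'/2$. Since the circle is arbitrary, $\|\nabla^2U-I\|\le C\eta$ away from the origin. The function $U$ is continuously differentiable everywhere.

We now use the contraction theorem of Caffarelli (2000), in the form stated by Chewi and Pooladian (2023). If $\nabla^2U_0\le\beta_0I$ and $\nabla^2U_1\ge\beta_1I>0$ on $\mathbb R^k$, then the Brenier map from the law proportional to $e^{-U_0}$ to the law proportional to $e^{-U_1}$ is $\sqrt{\beta_0/\beta_1}$-Lipschitz.

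Apply this to the Brenier map $T$ from $N(0,I)$ to the law of $X$, and to its inverse. The derivative of $T$ is symmetric and positive semidefinite, so its eigenvalues are $1+O(\eta)$. Thus $T-\mathrm{id}$ is $C\eta$-Lipschitz. The lack of a second derivative at the origin is handled by mollifying $U$ and taking a locally uniform subsequential limit of the maps.

By (B.2), $E[X\sqrt{g(\theta)}\,j(\theta)]=0$. Since $T$ is Lipschitz, every unit vector $b$ satisfies
$$|E\,b\cdot X|\le C\eta\,E|b\cdot X|\le C\eta(1+|EX|).$$
Hence $|EX|\le C\eta$. Gaussian concentration now gives condition (i) of Proposition 4.1, with $C\eta$ in place of $\eta$.

**Step 4: reduction to the linear program.** For $\xi=T(G)$ and $\theta=\xi/|\xi|$, call the mark $G$ *regular* if $\big||\xi|/\sqrt k-1\big|\le C_1\eta$. For a large absolute $C_1$, the $\chi_k$ representation shows that a mark is irregular with probability at most $2\exp(-cr^{3/4})$. Put $\zeta=|\xi|/\sqrt k$ for regular marks and $\zeta=1$ otherwise. Define
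$$\gamma_t(v,G)=\tfrac r2\,\zeta\,s_t(\theta,v),\qquad x(t)=\tfrac r2(t-t_0)\in[-4,4],$$
and let $F_t$ be the corresponding value of (4.1). By (B.3), the cost $\gamma_t+x(t)$ satisfies condition (ii) with $C\eta$ in place of $\eta$. Moreover, for every configuration,
$$F_t-F_{t'}=-\tfrac r2(t-t')(1+O(\eta)).\tag{B.4}$$
We claim that, for each $t$ with $|x(t)|\le4$,
$$P(L_n\le t)=P(F_t\le0)+O(r^{-2}).\tag{B.5}$$

Use (P) to couple the sample with the process $\{(v_i,G_i)\}$. Except with probability $Cr^{-2}$, the following statements hold.

1. The pairs $(v,\theta)$ with $|v|\le r^{2/3}$ are the same in both configurations.
2. No observation has slope below $s_t(\theta,-r^{2/3})$. The expected number of such observations is $r\exp(-r^{2/3})$.
3. Every point with $v_i\le r^{2/3}$ has a regular mark.
4. We have $|F_t|\le C$, and an optimal $a$ has $|a|\le C$. This follows from Proposition 4.1.
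5. Every point satisfies $|G_i|\le2\sqrt r+2\sqrt{|v_i|}$. The expected number of exceptions is at most $re^{-r/2}\int e^{v-2|v|}dv$.

Suppose first that $F_t\le0$. A point with positive optimal weight has $\gamma_i=F_t+a\cdot\xi_i$. Since $|T(G)|\le2|G|+C\sqrt r$, statements 4 and 5 give $|v_i|\le C(\sqrt r+\sqrt{|v_i|})$, and hence $|v_i|\le r^{2/3}$. These points are therefore regular and correspond to observations, whose directions and slopes satisfy
$$\sum\widehat\omega_i|\xi_i|\theta_i=0,\qquad\sum\widehat\omega_i|\xi_i|s_i\le0 .$$
The convex combination of these observations with weights proportional to $\widehat\omega_i|\xi_i|/\rho_i$ is a point $(0,u)$ with $u\le t$. Thus $L_n\le t$.

Suppose next that $F_t>0$, and put $b=2\sqrt k\,a/r$, so that $|b|\le Cr^{-1/2}$. By statements 1 and 3, the observations with $|v|\le r^{2/3}$ satisfy $s>b\cdot\theta$. By statement 2 and (B.3), all other observations have $s\ge r^{-1/3}>|b|$. The affine function $u-t-(a_0+b)\cdot z$ is therefore positive at every observation. It vanishes at $(0,t)$ and cuts a bounded cap from $\Psi$, so (S) gives $L_n>t$. This proves (B.5).

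**Step 5: centering.** Let $m(t)=-1+E(F_t-F^*)$. By (B.4), $m$ is continuous. Proposition 4.1 shows that $F_t=-1-x(t)+O(\eta)$ with probability at least $1-Cr^{-2}$, and that $F_t=m(t)+O(r^{-1/2})$ with probability at least $1/2$. Hence $m(t)=-1-x(t)+O(\eta)$. There is therefore a point $t_1=1+O(\eta)$ with $x(t_1)\in[-2,0]$ and $m(t_1)=0$.

For $|y|\le\sqrt r/2$, put $t=t_1(1+4yr^{-3/2})$. Then $|x(t)|\le4$, and (B.4) gives
$$F_t=F_{t_1}-\frac{2y}{\sqrt r}(1+O(\eta)).$$
By (B.5) and (4.3), $P(L_n\le t)=\Phi(y)+O(\eta^{1/6})$. Monotonicity extends this estimate to all $y$. The theorem follows with $\mu_n^*=\sigma\tau_nt_1$. ∎
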